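\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}
\newcommand{\Oi}{O_{\mathrm{iso}}}

\title{Goodness-of-fit Test for Latent Block Models\\ without Consistent Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster numbers of a latent block model can be tested with the largest singular value of the standardized residual matrix. Watanabe and Suzuki proved that this statistic has a Tracy--Widom limit if the clustering algorithm recovers every label. Such recovery is impossible when clusters are close. In this study, we prove the same limit for the same statistic without this assumption. The only change to the procedure is that a small random fraction of the entries is hidden from the clustering algorithm. For any algorithm with accurate fitted variances, we find the exact threshold on the clustering error: below it the limit is Tracy--Widom, and above it the statistic diverges. We then construct an algorithm that stays below the threshold with no lower bound on the separation of the clusters, even if the hypothesized cluster numbers are too large. The only signal strengths excluded form an arbitrarily narrow window around the spectral phase transition.
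\end{abstract}

\section{Introduction}

Tables of ratings, purchases or gene expression levels are often summarized by grouping their rows and their columns at the same time \cite{Hartigan}. In the latent block model (LBM) \cite{Govaert}, the law of an entry of an $n\times p$ matrix $A$ is determined by the cluster of its row and the cluster of its column. To use the model, one must decide how many clusters there are.

Watanabe and Suzuki \cite{WS} proposed a test for this purpose. They cluster the matrix, standardize each estimated block, and compute a rescaled squared operator norm $T$. Their main theorem \cite[Theorem 4.1]{WS} states that $T$ converges in law to the Tracy--Widom distribution $TW_1$ under the null hypothesis. It assumes \emph{consistency}: with probability tending to one, no row or column is misclassified.

This assumption lets one treat the estimated labels as deterministic, but it excludes the cases in which the cluster numbers are most in doubt. Put $m=n+p$. A block structure becomes visible in the spectrum when the block means differ by order $m^{-1/2}$, and on this scale a positive fraction of the labels is necessarily wrong. The error in the fitted means then has the same order as the noise in operator norm, and it depends on the noise. The fitted standard deviations may have errors of order $m^{-1/2}$, which also exceed the relative Tracy--Widom scale $m^{-2/3}$. The same difficulties arise when too many clusters are fitted, a case left outside the scope of \cite{WS}.

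In this study, we remove the consistency assumption. Each entry is shown to the clustering algorithm with a fixed probability $q<1$, which may be arbitrarily close to one. The statistic $T$ is still computed from the whole matrix, with the same critical values. We obtain the following results.
\begin{enumerate}
\item[(1)] For any algorithm whose fitted standard deviations are accurate to $m^{-3/7}$, the behavior of $T$ is decided by one number $\Theta$. The limit is $TW_1$ if $\Theta$ stays below one, and $T$ is at least of order $m^{2/3}$ if $\Theta$ stays above one (Theorem \ref{th:main}). The main theorem of \cite{WS} is a special case.
\item[(2)] An explicit algorithm gives $T\rightsquigarrow TW_1$ whenever the true cluster numbers are at most the hypothesized ones. The clusters may be arbitrarily close, as long as the signal avoids a narrow critical window (Theorem \ref{th:nosep}). This algorithm uses exhaustive search.
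\item[(3)] If the cluster numbers are correct and the separation exceeds $m^{-1/2}$ by any diverging factor, a polynomial-time algorithm suffices (Theorem \ref{th:poly}).
\end{enumerate}

Section \ref{sec:setting} describes the setting and Section \ref{sec:related} reviews earlier work. The theorems are stated and proved in Section \ref{sec:stat}, with the random matrix estimates deferred to the appendices. Section \ref{sec:ex} gives two examples. We discuss limitations in Section \ref{sec:disc} and conclude in Section \ref{sec:conc}.

\section{Problem setting and statistical model}
\label{sec:setting}

Let $g^{(1)}_i\in\{1,\dots,K\}$ and $g^{(2)}_j\in\{1,\dots,H\}$ be the true labels. We regard them as deterministic, conditioning on them if they are random. The observed matrix is
\[
A_{ij}=P_{ij}+\sigma_{ij}Z_{ij},\qquad P_{ij}=B_{g^{(1)}_ig^{(2)}_j},\qquad \sigma_{ij}=S_{g^{(1)}_ig^{(2)}_j}>0,
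\]
where the $Z_{ij}$ are independent with mean zero and variance one. The matrices $B$ and $S$ and the laws of the $Z_{ij}$ may depend on $m$. For given $(K_0,H_0)$, we consider the hypotheses
\[
\mathrm{(N)}:\ K\le K_0\ \text{and}\ H\le H_0,\qquad\qquad \mathrm{(A)}:\ K>K_0\ \text{or}\ H>H_0 .
\]
A \emph{labeling} assigns the rows to $K_0$ clusters and the columns to $H_0$ clusters.

\paragraph{Masking.}
Fix $q\in(0,1)$ and put $\tau=1-q$. Let $\Omega$ be an $n\times p$ matrix of independent Bernoulli$(q)$ variables, independent of $A$. Let $\cF$ be the $\sigma$-field generated by $\Omega$, the revealed entries $\Omega\circ A$, and any independent randomization. We call a labeling \emph{admissible} if it is chosen from a list of at most $m^C$ $\cF$-measurable labelings. The choice within the list may use all of $A$. In particular, the output of any algorithm run on the revealed entries is admissible.

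\paragraph{Assumptions.}
Conditions (i)--(iii) hold throughout. Conditions (iv) and (v) are used only where stated.
\begin{enumerate}
\item[(i)] For a constant $\vartheta>0$, $\Pr(|Z_{ij}|>x)\le\vartheta^{-1}\exp(-x^\vartheta)$ for all $x>1$.
\item[(ii)] $n/p\to\gamma\in(0,\infty)$.
\item[(iii)] $K,H,K_0,H_0$ are fixed, and each true cluster has at least $cm$ members.
\item[(iv)] $|B_{kh}|\le C$ and $c\le S_{kh}\le C$.
\item[(v)] (Non-criticality with margin $\delta\in(0,1)$.) Merge true row clusters and true column clusters in any way such that $P$ and $\sigma$ vary by at most $m^{-2/5}$ on each merged block. Let $P^{\mathrm c}$ be the average of $P$ over the merged blocks. Then $(P-P^{\mathrm c})/\sigma$ has no singular value between $(1-\delta)(np)^{1/4}$ and $(1+\delta)(np)^{1/4}$.
\end{enumerate}
If $B$ and $S$ do not depend on $m$, then (iv) and (v) are automatic, since $P^{\mathrm c}=P$ for large $m$.

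\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$ for the operator (or Euclidean), Frobenius and maximum-entry norms. The product $\circ$ and quotients of matrices are entrywise. A scalar added to an $n\times p$ matrix acts entrywise, and a scalar added to an $m\times m$ matrix is a multiple of the identity. Hermitian matrices are ordered as quadratic forms. For an $n\times p$ matrix $Q$, the matrix $Q^\sharp=\bigl(\begin{smallmatrix}0&Q\\Q^\top&0\end{smallmatrix}\bigr)$ has largest eigenvalue $\|Q\|$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(m^{-L})$ for every $L$. We write $\xi=O_\prec(\phi)$ if $|\xi|\le m^\epsilon\phi$ w.o.p.\ for every $\epsilon>0$. For matrices, $O(\cdot)$, $o(\cdot)$ and $O_\prec(\cdot)$ refer to the operator norm, while $Q=\Oi(\phi)$ means that $u^\top Qv=O_\prec(\phi)$ uniformly in deterministic unit vectors $u,v$.

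A \emph{grid matrix} is an $n\times p$ matrix that is constant on the cells of a partition into at most $KK_0$ row groups and $HH_0$ column groups. Summing over the cells shows that, for a grid matrix $V$ and any $Q$,
\begin{equation}
\|V\circ Q\|\le C\|V\|_\infty\|Q\|,\qquad |\langle V,Q\rangle|\le C\|V\|_{\mathrm F}\|Q\|,\qquad \|V\|_{\mathrm F}\le C\|V\|. \label{eq:grid}
\end{equation}

\section{Relation to existing works}
\label{sec:related}

\paragraph{Residual-based tests}
Tracy--Widom tests for stochastic block models originate with Bickel and Sarkar \cite{BS} and Lei \cite{Lei}; see \cite{HCZ} for a recent perturbation analysis. The closest results to ours are \cite{WS} and its sequel \cite{WS2}, which allows non-grid biclusters whose number grows as $O(m^{1/42-\epsilon})$. The null limits in \cite{Lei,WS,WS2} all assume exact recovery of the labels, as does that of the entrywise test in \cite{Hu}. We keep the cluster numbers fixed and dispense with exact recovery.

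\paragraph{Tests that avoid clustering}
Wu et al.\ \cite{Wu} test the rank of the mean matrix of a network with a ratio of eigenvalue gaps. They need no labels. However, in the dense case with bounded rank, they assume that the nonzero eigenvalues of the mean are of order $n$. The transition studied here occurs at order $\sqrt n$.

\paragraph{Sample splitting}
Hiding random entries is the basis of network cross-validation \cite{LLZ}, where the fit is evaluated on the hidden entries. Our statistic also includes the entries used for fitting, and these may be almost all of the data. The intuition for why this works comes from the noise sensitivity of the top eigenvector, proved by Bordenave, Lugosi and Zhivotovskiy \cite{BLZ}. We do not use their theorem.

\paragraph{Random matrix methods}
For low-rank perturbations that are independent of the noise, the outlier transition and the sticking of subcritical eigenvalues are classical \cite{BBP,BGM,BN}. Our perturbations depend on the noise. The probabilistic input is the self-consistent equation of He, Knowles and Rosenthal \cite{HKR}. We combine it with trial matrices in Lehner's variational formula \cite{Lehner}, which was applied to outlier transitions in \cite{BCSH}. Appendix \ref{ap:barrier} also borrows the multiscale bootstrap of \cite{KY}, the enlarged family of test vectors of \cite{EKS}, and a partial fraction device of \cite{BaiS}. The spectral distance in Section \ref{sec:alg} follows the projection idea of McSherry \cite{McS}.

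\section{Test statistic under inconsistent clustering}
\label{sec:stat}

For a labeling $g$, let $\Pi^{(1)}_g$ and $\Pi^{(2)}_g$ be the orthogonal projections onto the vectors that are constant on its row clusters and on its column clusters. Put $\Pi_g=\diag(\Pi^{(1)}_g,\Pi^{(2)}_g)$. Given an estimate $\hat g$, the fitted means are $\hat P=\Pi^{(1)}_{\hat g}A\Pi^{(2)}_{\hat g}$, and $\hat\sigma_{ij}^2$ is the average of the squared entries of $A-\hat P$ over the estimated block containing $(i,j)$. The statistic of \cite{WS} and its oracle version are
\[
T=\frac{\|\hat Z\|^2-a}{b},\qquad T^*=\frac{\|Z\|^2-a}{b},\qquad \hat Z=\frac{A-\hat P}{\hat\sigma},
\]
where $a=(\sqrt n+\sqrt p)^2$ and $b=(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}\asymp m^{1/3}$. We use the normalized quantities
\begin{gather*}
X=Z/\sqrt m,\qquad X_o=\Omega\circ X,\qquad X_h=X-X_o,\\
\gamma_1=\sqrt{n/m},\qquad\gamma_2=\sqrt{p/m},\qquad \rho=\gamma_1+\gamma_2,\qquad w=\sqrt{q\rho^2+\tau^2\gamma_1\gamma_2}.
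\end{gather*}
Note that $\sqrt q\rho<w\le\rho\le\sqrt2$. We rely on three known facts.
\begin{enumerate}
\item[(F1)] \cite{PY,BEKYY} $T^*\rightsquigarrow TW_1$. Also $\|X\|=\rho+O_\prec(m^{-2/3})$ and $\|X_o\|=\sqrt q\rho+O_\prec(m^{-2/3})$.
\item[(F2)] \cite{BEKYY,KY} For $z$ in a small complex neighborhood of $[\sqrt q\rho+c,C]$,
\[
(z-X_o^\sharp)^{-1}=\diag(\mu_1I_n,\mu_2I_p)+\Oi(m^{-1/2}).
\]
Here $\mu_1,\mu_2$ are analytic in $z$, with $z\mu_1=1+q\gamma_2^2\mu$, $z\mu_2=1+q\gamma_1^2\mu$ and $\mu=\mu_1\mu_2$. For real $z$, $\mu$ is determined by
\begin{equation}
z^2-q\rho^2=(1-q\gamma_1\gamma_2\mu)^2/\mu,\qquad 0<q\gamma_1\gamma_2\mu<1. \label{eq:mu}
\end{equation}
The same holds for $X$, with $q=1$.
\item[(F3)] Consider independent centered variables whose moments of every order are uniformly bounded. A matrix of such variables with dimensions at most $m$ has norm $O(\sqrt m)$ w.o.p.\ (by truncation and \cite{BvH}). For a vector $\xi$ of such variables and deterministic $v$ and $Q$, the quantities $v^\top\xi/\|v\|$ and $(\xi^\top Q\xi-\mathbb E\,\xi^\top Q\xi)/\|Q\|_{\mathrm F}$ have bounded moments of every order, and hence are $O_\prec(1)$.
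\end{enumerate}

\subsection{The threshold for an arbitrary algorithm}

We measure the clustering error by
\[
\Theta=\frac{\|\Omega\circ Z+(P-\hat P)/\hat\sigma\|^2}{qa+(1-q)^2\sqrt{np}} .
\]

\begin{theorem}[Arbitrary clustering, sharp threshold]
\label{th:main}
Let $\hat g$ be admissible and fix $\delta>0$. There is $c>0$ such that the following holds w.o.p. If
\begin{equation}
\|\sigma/\hat\sigma-1\|_\infty\le m^{-3/7}, \label{eq:var}
\end{equation}
then
\begin{enumerate}
\item[(a)] $T\ge T^*-m^{-1/100}$;
\item[(b)] $\Theta\le1-\delta$ implies $|T-T^*|\le m^{-1/100}$;
\item[(c)] $\Theta\ge1+\delta$ implies $T\ge cm^{2/3}$.
\end{enumerate}
In particular, if \eqref{eq:var} and $\Theta\le 1-\delta$ hold with probability tending to one, then $T\rightsquigarrow TW_1$.
\end{theorem}

No relation between $(K,H)$ and $(K_0,H_0)$ is assumed. By (F1) and the triangle inequality, $\Theta$ is bounded away from one from below whenever
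\begin{equation}
\Bigl\|\frac{P-\hat P}{\hat\sigma}\Bigr\|\le\frac{(1-q)^2\sqrt{np}}{3(\sqrt n+\sqrt p)} . \label{eq:simple}
\end{equation}
The right side is of order $\sqrt m$. For the true labels, which are admissible, the left side is $O_\prec(1)$ and $\|\sigma/\hat\sigma-1\|_\infty=O_\prec(1/m)$. A consistent algorithm, masked or not, returns these labels with probability tending to one. Hence Theorem \ref{th:main} contains \cite[Theorem 4.1]{WS}.

The proof rests on the next lemma, which is proved in Appendix \ref{ap:norm}.

\begin{lemma}
\label{lm:norm}
Take an $\cF$-measurable labeling. Let $\mathcal V$ be the space of matrices that are constant on the cells of its common refinement with the true labeling. Let $(u,v)$ be a leading pair of unit singular vectors of $X$. Fix $\delta>0$ and $\epsilon\in(0,1/20)$. Then w.o.p., for all $E\in\mathcal V$ with $\|E\|\le6$ and all $V\in\mathcal V$ with $\|V\|_\infty\le1$ and $\sum_{ij}V_{ij}=0$:
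\begin{enumerate}
\item[(a)] $|u^\top Ev|\le m^{-3/4+3\epsilon}$;
\item[(b)] if $\|X_o+E\|\le w-\delta$, then $\|X+E\|\le\|X\|+m^{-3/4+3\epsilon}$;
\item[(c)] if $\|X_o+E\|\ge w+\delta$, then $\|X+E\|\ge\rho+c$;
\item[(d)] $\|X+m^{-1/4}V\circ X\|\le\|X\|+3m^{-1/2+\epsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
By a union bound, Lemma \ref{lm:norm} holds for all labelings in the list at once. Put $D=\sigma/\hat\sigma$ and $E=m^{-1/2}(P-\hat P)/\hat\sigma$. Both belong to $\mathcal V$, and
\[
\hat X:=\hat Z/\sqrt m=X+E+(D-1)\circ X,\qquad \Theta=\|X_o+E\|^2/w^2 .
\]
The term $(D-1)\circ X$ is $o(1)$ by \eqref{eq:grid} and \eqref{eq:var}. If $\|E\|>5$, then $\Theta>1$ and $\|\hat X\|>\rho+1$, so all the claims hold. We therefore assume $\|E\|\le5$. Part (c) then follows from Lemma \ref{lm:norm}(c).

We next show that the average $\bar d$ of the entries of $D-1$ is negligible. By the definition of $\hat\sigma$, we have $\|\hat Z\|_{\mathrm F}^2=np$. By \eqref{eq:grid}, the terms of $\|D\circ Z+\sqrt mE\|_{\mathrm F}^2$ that involve $E$ are $O(m)$. Hence
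\[
\sum_{ij}(D_{ij}^2-1)=-\sum_{ij}(Z_{ij}^2-1)-\langle D\circ D-1,\,Z\circ Z-1\rangle+O(m)=O_\prec(m^{15/14}),
\]
where we used \eqref{eq:grid} and (F3). Since $D_{ij}^2-1=2(D_{ij}-1)+O(m^{-6/7})$, we get $\bar d=O(m^{-6/7})$.

Write $D-1=\bar d+\theta m^{-1/4}V$ with $\theta=2m^{-5/28}$. Then both $V$ and $-V$ satisfy the conditions of Lemma \ref{lm:norm}, and
\begin{equation}
\hat X=(1-\theta)\Bigl(X+\frac{E}{1-\theta}\Bigr)+\theta\bigl(X+m^{-1/4}V\circ X\bigr)+\bar dX. \label{eq:convex}
\end{equation}
Lemma \ref{lm:norm}(d) applied to $-V$ gives $m^{-1/4}u^\top(V\circ X)v\ge-3m^{-1/2+\epsilon}$. Take $\epsilon=1/1000$. With Lemma \ref{lm:norm}(a), we obtain
\[
\|\hat X\|\ge u^\top\hat Xv\ge\|X\|-Cm^{-19/28+\epsilon}.
\]
If $\Theta\le1-\delta$, the triangle inequality in \eqref{eq:convex} and Lemma \ref{lm:norm}(b),(d) give $\|\hat X\|\le\|X\|+Cm^{-19/28+\epsilon}$. Finally, $T-T^*=m(\|\hat X\|^2-\|X\|^2)/b$ and $\frac23-\frac{19}{28}+\epsilon<-\frac1{100}$. This proves (a) and (b).
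\end{proof}

Condition \eqref{eq:var} does not require the labels to be accurate.

\begin{lemma}
\label{lm:var}
W.o.p., the following holds for every labeling. Suppose that each cluster has at least $m/\log m$ members, that $\sigma$ is constant on each block up to a factor $1+O(m^{-9/20})$, and that $\|(P-\hat P)/\sigma\|_{\mathrm F}^2\le m^{3/2}$. Then $\|\sigma/\hat\sigma-1\|_\infty=O(m^{-9/20})$.
\end{lemma}

\begin{proof}
Put $Q=(P-\hat P)/\sigma$. Up to a factor $1+O(m^{-9/20})$, the ratio $\hat\sigma^2/\sigma^2$ is the block average of $(Z_{ij}+Q_{ij})^2$. By \eqref{eq:grid} and (F3), the block averages of $Z_{ij}^2-1$, $Z_{ij}Q_{ij}$ and $Q_{ij}^2$ are all $O(m^{-1/2}\log^2m)$.
\end{proof}

\subsection{Algorithms that stay below the threshold}
\label{sec:alg}

When the clusters are close, an algorithm need not satisfy \eqref{eq:simple}, and $\Theta$ cannot be computed from the data. We now give an observable criterion that forces $\Theta<1$. It uses only the revealed entries.

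\paragraph{Step 1 (coarse clusters).}
Put $A^{(1)}=\Omega\circ A$ and $A^{(2)}=\Omega\circ A\circ A$. For rows $i\ne i'$, let $\Pi^{r}_{ii'}$ project onto the top $K_0$ right singular vectors of $A^{(r)}$ with these two rows removed. Define
\[
\hat d(i,i')=\sum_{r=1}^2\bigl\|(A^{(r)}_{i\cdot}-A^{(r)}_{i'\cdot})\Pi^{r}_{ii'}\bigr\|,\qquad \hat d(i,i)=0 .
\]
The coarse row clusters are the connected components of the graph $\{\hat d\le m^{1/20}\}$. Treat the columns in the same way, with $H_0$. Call a labeling \emph{feasible} if it refines the coarse clusters and each of its clusters has at least $m/\log m$ members.

\paragraph{Step 2 (standardization).}
Let $\check P$ and $\check\sigma$ contain the sample mean and standard deviation of the revealed entries in each coarse block. Put
\[
\cA=m^{-1/2}\bigl(\Omega\circ(A-\check P)/\check\sigma\bigr)^\sharp,\qquad x=\tfrac12(\sqrt q\rho+w),\qquad \cN=\min(|x-\cA|,1),
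\]
where the last function is applied to the eigenvalues of $\cA$.

\paragraph{Step 3 (selection).}
Write $\cR_g(Q)=Q-\Pi_gQ\Pi_g$. Return a feasible labeling that maximizes
\[
\operatorname{score}(g)=\sup\{t\in\mathbb R:\ x-\cR_g(\cA)\ge t(\cN+\Pi_g)\}.
\]
If no labeling is feasible, return an arbitrary one.

\begin{lemma}
\label{lm:coarse}
Assume (N) and (iv). W.o.p., every coarse cluster is a union of true clusters, $P$ and $\sigma$ vary by $O(m^{-9/20})$ on each coarse block, and every feasible labeling satisfies \eqref{eq:var}.
\end{lemma}

\begin{proof}
Write $A^{(r)}=\bar A^{(r)}+N^{(r)}$, where the means $\bar A^{(1)}=qP$ and $\bar A^{(2)}=q(P\circ P+\sigma\circ\sigma)$ have rank at most $K_0$. For rows $i,i'$ in the true clusters $k,k'$, (iii) and (iv) give
\[
d_{kk'}:=\sum_r\|\bar A^{(r)}_{i\cdot}-\bar A^{(r)}_{i'\cdot}\|\asymp\sqrt m\max_h\bigl(|B_{kh}-B_{k'h}|+|S_{kh}-S_{k'h}|\bigr).
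\]
With rows $i,i'$ removed, Weyl's inequality shows that $A^{(r)}(I-\Pi^r_{ii'})$ has norm at most $\|N^{(r)}\|$. The corresponding part of $\bar A^{(r)}(I-\Pi^r_{ii'})$ therefore has norm at most $2\|N^{(r)}\|=O(\sqrt m)$. Every row of $\bar A^{(r)}$ occurs at least $cm-2$ times in that part, so $\|\bar A^{(r)}_{l\cdot}(I-\Pi^r_{ii'})\|\le C$ for all $l$. Thus, w.o.p.,
\begin{equation}
|\hat d(i,i')-d_{kk'}|\le C+\xi_{ii'},\qquad \xi_{ii'}=\sum_r\|(N^{(r)}_{i\cdot}-N^{(r)}_{i'\cdot})\Pi^r_{ii'}\| . \label{eq:dist}
\end{equation}
The projection has bounded rank and is independent of the two rows. By (F3), $\xi_{ii'}$ has bounded moments of every order.

It follows that rows in the same true cluster are linked, and that linked rows have $d_{kk'}\le2m^{1/20}$. A component contains at most $K$ true clusters, and the same argument applies to the columns. This proves the first two claims. For a feasible $g$,
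\begin{equation}
P-\hat P=(P-\Pi^{(1)}_gP\Pi^{(2)}_g)-\Pi^{(1)}_g(\sigma\circ Z)\Pi^{(2)}_g \label{eq:PP}
\end{equation}
has Frobenius norm $O(m^{11/20})$, so Lemma \ref{lm:var} applies.
\end{proof}

\begin{theorem}[Realizable and overfitted cases, no separation]
\label{th:nosep}
For every $\delta\in(0,1)$ there is $\tau_0=\tau_0(\delta,\gamma)>0$ with the following property. Assume $K\le K_0$, $H\le H_0$, (iv) and (v). Fix $q\in[1-\tau_0,1)$ and let $\hat g$ be given by Steps 1--3. Then $|T-T^*|\le m^{-1/100}$ w.o.p., and hence
\[
T\rightsquigarrow TW_1 .
\]
\end{theorem}

\begin{proof}
All statements below hold w.o.p. The constants $c,c_1,c_2,C,C_1$ depend only on $\delta$ and $\gamma$, and not on $\tau\le1/2$. Terms that vanish as $m\to\infty$ may depend on $\tau$.

Let $P^{\mathrm c}$ be the average of $P$ over the coarse blocks. By Lemma \ref{lm:coarse}, the coarse partition is one of boundedly many deterministic partitions. Hence $\|\check P-P^{\mathrm c}\|_\infty=O_\prec(1/m)$ and $\|\sigma/\check\sigma-1\|_\infty=O(m^{-9/20})$. Put $\cP=m^{-1/2}((P-P^{\mathrm c})/\check\sigma)^\sharp$. By \eqref{eq:grid} and $\|\Omega-q\|=O(\sqrt m)$,
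\begin{equation}
\cA=X_o^\sharp+q\cP+o(1),\qquad R:=x-\cA+q\cP=x-X_o^\sharp+o(1). \label{eq:AR}
\end{equation}
By (F1), $(x-\sqrt q\rho)/2\le R\le3$.

Let $g^*$ be a deterministic refinement of the true labels into $K_0$ row clusters and $H_0$ column clusters, each of size of order $m$. It is feasible. Write $\Pi=\Pi_{g^*}=UU^\top$, where the columns of $U$ are the normalized cluster indicators. Then $\cP=\Pi\cP\Pi$. By (F2), uniformly in $t\in[0,1]$,
\begin{equation}
U^\top(R+t)^{-1}U=\diag\bigl(\mu_1(x+t)I_{K_0},\,\mu_2(x+t)I_{H_0}\bigr)+o(1). \label{eq:URU}
\end{equation}
Here $c\le\mu_1,\mu_2\le C$. Taking $t=0$ gives $\Pi\le CR$.

\emph{First, we use non-criticality.} Let $\theta_l$ be the positive eigenvalues of $\cP/\sqrt{\gamma_1\gamma_2}$. Replacing $\check\sigma$ by $\sigma$ changes $\cP$ by $O(m^{-2/5})$, so (v) gives $|\theta_l-1|\ge\delta-o(1)$. By \eqref{eq:mu}, $q\sqrt{\gamma_1\gamma_2\mu(x+t)}=1+O(\tau+\sqrt t)$. By \eqref{eq:URU} and Ostrowski's theorem on congruent matrices, the nonzero eigenvalues of $q(R+t)^{-1/2}\cP(R+t)^{-1/2}$ are $\pm\theta_l(1+O(\tau+\sqrt t))$. If $\tau_0$ and $c_1$ are small, these eigenvalues are at distance at least $\delta/2$ from $1$ for all $t\le c_1$. Since $x+t-\cA=R+t-q\cP$, we conclude that
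\begin{equation}
x-\cA\ \text{has no eigenvalue in}\ [-c_1,0],\qquad (x-\cA)^{-1}\le(2/\delta)R^{-1}. \label{eq:gap}
\end{equation}

\emph{Second, we show that the observable matrix $\cN$ is comparable to $R$.} For real $y\notin[-c_1,0]$,
\[
\frac1{\min(|y|,1)}\le\frac1y+1+\frac2{c_1},\qquad \min(|y|,1)\le y+\frac{2y^2}{c_1}.
\]
The first inequality and \eqref{eq:gap} give $\cN^{-1}\le C_1R^{-1}$. If $\Pi v=0$, then $(x-\cA)v=Rv$, so the second gives $v^\top\cN v\le Cv^\top Rv$. For a general $v$, put $v_\perp=v-\Pi v$. Since $\cN\le1$, $R\le3$ and $\Pi\le CR$,
\[
v^\top\cN v\le2\|\Pi v\|^2+Cv_\perp^\top Rv_\perp\le C(\|\Pi v\|^2+v^\top Rv)\le Cv^\top Rv .
\]
We have shown that
\begin{equation}
2c_2(\cN+\Pi)\le R\le C_1\cN . \label{eq:comp}
\end{equation}

\emph{Finally, we bound $\Theta$.} By (F3), $\Pi X_o^\sharp\Pi=o(1)$, so $x-\cR_{g^*}(\cA)=R+o(1)\ge R/2$. Thus \eqref{eq:comp} gives $\operatorname{score}(\hat g)\ge\operatorname{score}(g^*)\ge c_2$.

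Put $E'=m^{-1/2}(P-\hat P)/\check\sigma$. Both $P^{\mathrm c}$ and $\check\sigma$ are constant on the estimated blocks. Also, $\Pi_{\hat g}X_h^\sharp\Pi_{\hat g}=o(1)$ by (F3), because $\hat g$ is $\cF$-measurable. Hence \eqref{eq:PP} and \eqref{eq:AR} give
\[
(X_o+E')^\sharp=\cR_{\hat g}(X_o^\sharp+\cP)+o(1)=q^{-1}\bigl[\cR_{\hat g}(\cA)-\tau\cR_{\hat g}(X_o^\sharp)\bigr]+o(1).
\]
Therefore
\begin{align*}
q\bigl[x-(X_o+E')^\sharp\bigr]&=\bigl[x-\cR_{\hat g}(\cA)\bigr]-\tau R-\tau\Pi_{\hat g}X_o^\sharp\Pi_{\hat g}+o(1)\\
&\ge(c_2-\tau C_1)\cN+(c_2-2\tau)\Pi_{\hat g}-o(1).
\end{align*}
For small $\tau_0$, both coefficients are nonnegative, so $\|X_o+E'\|\le x+o(1)$. In particular, $E'$ is bounded. By Lemma \ref{lm:coarse}, \eqref{eq:var} holds, so replacing $\check\sigma$ by $\hat\sigma$ changes $E'$ by $o(1)$. Hence $\Theta\le(x/w)^2+o(1)$. Since $w-x$ is bounded below, Theorem \ref{th:main}(b) completes the proof.
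\end{proof}

Under a weak separation condition, Steps 2 and 3 can be replaced by a polynomial-time rule. For every choice of $K_0$ pivot rows and $H_0$ pivot columns, assign each row and column to its nearest pivot under $\hat d$. Among the feasible labelings obtained in this way, return one with the smallest $T$. If there is none, return a fixed labeling.

\begin{theorem}[Realizable case, polynomial time]
\label{th:poly}
Assume $(K,H)=(K_0,H_0)$ and (iv). Suppose that
\[
\sqrt m\,\min_{k\ne k'}\max_h\bigl(|B_{kh}-B_{k'h}|+|S_{kh}-S_{k'h}|\bigr)\to\infty
\]
at any rate, and likewise for the column clusters. Then, for every $q\in(0,1)$, the pivot rule gives $T\rightsquigarrow TW_1$.
\end{theorem}

\begin{proof}
The output is admissible. Consider the candidate $g$ obtained from a deterministic choice of one pivot in each true cluster. By \eqref{eq:dist}, w.o.p.\ every row and column is linked to its nearest pivot, so $g$ refines the coarse clusters. On the event \eqref{eq:dist}, Markov's inequality shows that a row of cluster $k$ is assigned to $k'\neq k$ with probability $O(d_{kk'}^{-4})$. Hence the number of misassigned rows, and the sum of $d_{kk'}^2$ over those rows, are both $o_p(m)$. The same holds for the columns. In particular, $g$ is feasible with probability tending to one.

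Let $P'$ be the matrix obtained by evaluating $B$ at the labels $g$. The bounds above give $\|P-P'\|_{\mathrm F}^2=o_p(m)$, so the first term in \eqref{eq:PP} is $o_p(\sqrt m)$. The second term is $O_p(1)$ for the true projections, and $\Pi_g$ differs from them by $o_p(1)$. It is therefore also $o_p(\sqrt m)$. Thus $g$ satisfies \eqref{eq:simple}, and its statistic is $T^*+o_p(1)$ by Lemma \ref{lm:coarse} and Theorem \ref{th:main}(b). The selected statistic is no larger, and it is at least $T^*-m^{-1/100}$ by Theorem \ref{th:main}(a).
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{A model in which no algorithm is consistent}

Let $K=H=2$, with independent uniform labels, standard Gaussian noise, and $B_{kh}=(-1)^{k+h}\theta(np)^{-1/4}$ for a fixed $\theta\ge0$. Suppose that $B$ and the column labels are disclosed. Classifying the rows then consists of $n$ independent two-point problems, each with Bayes error $\Phi(-\theta(p/n)^{1/4})$, where $\Phi$ is the normal distribution function. Every algorithm therefore misclassifies a positive fraction of the rows, and \cite[Theorem 4.1]{WS} does not apply.

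For every merging in (v), the singular values of $(P-P^{\mathrm c})/(np)^{1/4}$ tend to $0$ or $\theta$. Hence, for each $\theta\ne1$ and all $K_0,H_0\ge2$, Theorem \ref{th:nosep} gives $T\rightsquigarrow TW_1$ when $q$ is close enough to one.

\subsection{Admissibility cannot be dropped}

Let $(K,H)=(K_0,H_0)=(2,1)$, with equal cluster sizes, means $\pm p^{-1/2}$ and standard Gaussian noise. Put $v=p^{-1/2}(1,\dots,1)^\top$ and $y=Av$. Let $u$ be the top left singular vector of $Z'=A(I-vv^\top)=Z(I-vv^\top)$, with a random sign. It is uniform on the sphere and independent of $y$. Start from the true labels, and move $k=\lfloor m^{4/5}\rfloor$ rows with $u_i\ge n^{-1/2}$ from the positive cluster to the negative one.

Then $\|P-\hat P\|_{\mathrm F}^2=O_p(k)$, and Lemma \ref{lm:var} gives $\hat\sigma_{ij}=1+O(m^{-9/20})$. So \eqref{eq:var} and \eqref{eq:simple} hold with probability tending to one. On the other hand, $A-\hat P=Z'+rv^\top$ with $r=y-\Pi^{(1)}_{\hat g}y$. The quantity $u^\top y$ and the sums of $u$ over the true clusters are $O_p(1)$. Hence
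\[
u^\top r=(2+o_p(1))\sum_{i\ \mathrm{moved}}u_i+O_p(1),\qquad \|A-\hat P\|^2\ge\|Z'\|^2+(u^\top r)^2\ge a+cm^{3/5}
\]
with probability tending to one. Dividing by $\hat\sigma$ changes the squared norm by only $O(m^{11/20})$. Thus $T\to\infty$, although the fraction of wrong labels tends to zero.

\section{Discussion}
\label{sec:disc}

Masking affects only the labels. The lower bound on $T$ under the alternative in \cite[Theorem 4.2]{WS} places no condition on the clustering algorithm, so it applies unchanged. Theorem \ref{th:main}(c) adds a criterion for rejection when the block means differ by only $O(m^{-1/2})$. Setting $q=0$ formally in $\Theta$ recovers the classical threshold $(np)^{1/4}$ of \cite{BN}.

Several limitations remain. Theorem \ref{th:nosep} does not cover signals inside the critical window, and the hidden fraction must be small in terms of the width of that window. Step 3 searches over exponentially many labelings, and we do not know a polynomial-time rule with the same guarantee. The cluster numbers are fixed. Finally, the exponent $1/100$ has not been optimized, and we have not studied finite-sample accuracy.

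\section{Conclusion}
\label{sec:conc}

The Tracy--Widom calibration of the spectral test for latent block models does not require exact recovery. Once a small fraction of the entries is hidden from the clustering algorithm, the statistic tolerates clustering errors of the same order as the noise, up to a sharp threshold. Outside a narrow critical window, one can stay below this threshold with no separation between the clusters and with overstated cluster numbers.

\begin{appendices}

\section{Proof of an eigenvalue bound from a barrier matrix}
\label{ap:barrier}

Let $F$ be a deterministic real symmetric $m\times m$ matrix with $\|F\|\le C$. Let $W$ be real symmetric with zero diagonal and independent centered entries above the diagonal, such that $\mathbb E|\sqrt mW_{ij}|^k\le C_k$ for all $k$. Put $s_{ij}=\mathbb EW_{ij}^2$, and let $\cS[Q]$ be the diagonal matrix with entries $\sum_js_{ij}Q_{jj}$. A real matrix $Y$ is a \emph{barrier for $(F,W)$ at $x_0$} if
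\[
0<Y\le C,\qquad |x_0|\le C,\qquad Y^{-1}+F+\cS[Y]\le x_0 .
\]

\begin{lemma}
\label{lm:barrier}
Let $Y$ be a barrier at $x_0$. Fix $\epsilon\in(0,1/20)$ and put $\kappa_0=m^{-1/2+\epsilon}$. The following statements hold uniformly in all data that satisfy the bounds above.
\begin{enumerate}
\item[(a)] W.o.p., $F+W\le x_0+\kappa_0$.
\item[(b)] Let $v$ be a deterministic unit vector. W.o.p., every unit eigenvector $u$ of $F+W$ with eigenvalue at least $x_0-3\kappa_0$ satisfies $(v^\top u)^2\le m^{-3/4+2\epsilon}$.
\item[(c)] Let $x=x_0+\kappa$ with $\kappa>0$ fixed. There is a deterministic $M$ with $0<M\le Y$ and $M^{-1}=x-F-\cS[M]$ such that $(x-F-W)^{-1}=M+\Oi(m^{-1/4})$.
\end{enumerate}
\end{lemma}

We use two published results. First, for $\Im z>0$, the equation $M^{-1}=z-F-\cS[M]$ has a unique solution with $\Im M<0$ \cite{HRS}. By uniqueness it is symmetric. It has the form $M(z)=\int\nu(dt)/(z-t)$, where $\nu$ is a positive semidefinite matrix measure of total mass $I$ \cite{AEK}. The same holds with $\tilde\cS[Q]=\mathbb E[WQW]=\cS[Q]+s\circ Q^\top$ in place of $\cS$. We call that solution $\tilde M$.

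Second, put $G=(z-F-W)^{-1}$ and $\cD(Q)=(z-F-\cS[Q])Q-I$. Let $|z|\le C$ and $\eta=\Im z\ge m^{-1/2}$. Suppose that $\|\tilde M\|\le C$ and $G-\tilde M=\Oi(\phi)$, where $m^{-1}\le\phi\le m^c$ and $c>0$ is small. Then \cite[Theorem 1.5, in the form of Propositions 3.1 and 3.2]{HKR} states that, for every deterministic $Q$ of bounded norm,
\begin{equation}
\cD(G)=\Oi(\zeta),\qquad \frac1m\tr Q\cD(G)=O_\prec(\zeta^2),\qquad \zeta=(1+\phi)^3\sqrt{\frac{\|\Im\tilde M\|+\phi+\eta}{m\eta}}. \label{eq:HKR}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:barrier}]
\emph{Step 1: the barrier bounds $M$.}
For $\Re z>x_0$, define $M_0=0$ and $M_{k+1}=(z-F-\cS[M_k])^{-1}$. If $\Re M_k\le Y$, the matrix being inverted has real part at least $Y^{-1}$. Then $\|Y^{-1/2}M_{k+1}Y^{-1/2}\|\le1$, so $\Re M_{k+1}\le Y$ and $\|M_{k+1}\|\le\|Y\|$. For large $\Im z$, the iteration is a contraction and converges to $M(z)$. By Vitali's theorem, $M$ extends analytically to $\Re z>x_0$, with $\|M\|\le\|Y\|$, and $0<M(x)\le Y$ for real $x>x_0$. By Stieltjes inversion, $\nu$ is supported in $(-\infty,x_0]$.

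We have $\|s\circ Q\|\le\|s\circ Q\|_{\mathrm F}\le Cm^{-1/2}\|Q\|$. Thus the same argument applies to $\tilde\cS$, with $x_0+Cm^{-1/2}$ in place of $x_0$. In particular, $\|\tilde M\|\le C$ for $\Re z\ge x_0+\kappa_0$.

\emph{Step 2: a square-root bound.}
From now on, $x=x_0+\kappa$ with $\kappa_0\le\kappa\le C$. At $x$, the equation gives $M\ge c$. Put $\psi=I-\cS[M']\ge I$. Differentiating the equation twice gives
\[
-M'=M\psi M,\qquad M''=2M\psi M\psi M+M\cS[M'']M .
\]
Multiply the second identity by $\psi$ and take the trace. Since $\tr(M\psi M\cS[M''])=\tr((\psi-I)M'')$, we obtain
\[
\tr M''=2\tr(\psi M)^3\ge c\tr\psi^3 .
\]
The integral representation gives $M''\le-2M'/\kappa$, so $\tr M''\le C\kappa^{-1}\tr\psi$. By Jensen's inequality, $m^{-1}\tr\psi\le C\kappa^{-1/2}$. As $s_{ij}\le C/m$, it follows that $\|\psi\|\le1+Cm^{-1}\tr(-M')\le C\kappa^{-1/2}$. Hence, for $z=x+i\eta$,
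\begin{equation}
\|\Im M(z)\|\le\eta\|M'(x)\|\le C\eta\kappa^{-1/2}. \label{eq:ImM}
\end{equation}

Let $\Gamma_{ij}=|M_{ij}(z)|^2$ and $h_i=1-\eta^{-1}\sum_js_{ij}\Im M_{jj}$. Then $1\le h_i\le C\kappa^{-1/2}$. The identity $-\Im M=M^*(\eta-\cS[\Im M])M$ gives $h=\mathbf 1+s\Gamma h$. Thus $\sum_{l\ge0}(s\Gamma)^l\mathbf 1\le h$ entrywise, and
\begin{equation}
\bigl\|(I-s(M\circ M))^{-1}\bigr\|_{\ell^\infty\to\ell^\infty}\le C\kappa^{-1/2}. \label{eq:stab}
\end{equation}

\emph{Step 3: deterministic stability.}
Let $\eta_*$ be a large constant and $\eta_1\ge m^{-1/2}$. Let $Q(z)$ be continuous on the segment $\{x+i\eta:\eta_1\le\eta\le\eta_*\}$, with $\|Q\|\le1/\eta$. Put $\Sigma_0=I$ and $\Sigma_k=\diag(ms_{1k},\dots,ms_{mk})$. Fix unit vectors $u,v$ and a number $\Psi=o(\kappa_0^{1/2})$. Suppose that, on the segment,
\begin{equation}
|u'^\top M\Sigma_{k_1}\cdots M\Sigma_{k_l}M\cD(Q)v'|\le\Psi,\qquad |m^{-1}\tr\Sigma_kM\cD(Q)|\le\Psi^2 \label{eq:hyp}
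\end{equation}
for $0\le l\le4$, all indices, and all $(u',v')\in\{(u,v),(e_1,e_1),\dots,(e_m,e_m)\}$. We claim that
\begin{equation}
|u^\top(Q-M)v|\le C\Psi,\qquad |m^{-1}\tr(Q-M)|\le C\kappa^{-1/2}\Psi^2 . \label{eq:concl}
\end{equation}

Let $d$ be the vector of diagonal entries of $Q-M$, and put $\Lambda=\|d\|_\infty$ and $\Delta=\cS[Q-M]=m^{-1}\sum_{k\ge1}d_k\Sigma_k$. Then
\begin{equation}
Q=M+M\cD(Q)+M\Delta Q. \label{eq:iter}
\end{equation}
Assume for the moment that $\Lambda\le c\kappa_0^{1/2}$ with $c$ small, so that $\Lambda\le m^{-1/5}$. Iterating \eqref{eq:iter} gives $Q=\sum_{l\le4}(M\Delta)^lM(I+\cD(Q))+(M\Delta)^5Q$. The last term is $O(\Lambda^5m^{1/2})=O(\Lambda^2)$. Expanding each $\Delta$ and using \eqref{eq:hyp}, we get
\begin{equation}
u'^\top(Q-M)v'=u'^\top M\Delta Mv'+u'^\top M\cD(Q)v'+O(\Lambda^2+\Lambda\Psi). \label{eq:lin}
\end{equation}
Take $u'=v'=e_i$, multiply by $s_{ki}$ and sum over $i$. This gives $(I-s(M\circ M))sd=O(\Lambda^2+\Psi^2)$ entrywise. By \eqref{eq:stab}, $\|\Delta\|=\|sd\|_\infty\le C\kappa^{-1/2}(\Lambda^2+\Psi^2)$. Substituting this into \eqref{eq:lin} gives $\Lambda\le C\Psi$, and then \eqref{eq:concl}.

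At $\eta=\eta_*$, \eqref{eq:iter} gives $\Lambda\le\Psi+C\Lambda/\eta_*^2$, so the temporary assumption holds there. It improves itself to $\Lambda\le C\Psi=o(\kappa_0^{1/2})$. By continuity it holds on the whole segment, which proves the claim.

\emph{Step 4: the local law.}
We have $\cD(\tilde M)=(s\circ\tilde M^\top)\tilde M=O(m^{-1/2})$. Step 3 with $\Psi=Cm^{-1/4}$ therefore gives $\|\tilde M-M\|\le Cm^{-1/4}$ for $m^{-1/2}\le\eta\le\eta_*$.

Fix a small $\epsilon'<\epsilon/10$. Suppose that $G=\Oi(m^{\epsilon'})$ for $\eta_1\le\eta\le\eta_*$, which is trivial for $\eta_1=1$. By \eqref{eq:HKR}, a union bound and Lipschitz continuity in $z$, \eqref{eq:hyp} holds w.o.p.\ for $Q=G$ with $\Psi=m^{-1/4+4\epsilon'}$. Thus $G-M=\Oi(m^{-1/4+4\epsilon'})$, and in particular $G=\Oi(1)$, on this segment. For $m^{-\epsilon'}\eta_1\le\eta\le\eta_1$, the spectral decomposition and the Cauchy--Schwarz inequality give, with $G_1=G(x+i\eta_1)$ and real $u,v$,
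\[
|u^\top(G(x+i\eta)-G_1)v|\le m^{\epsilon'}|\Im u^\top G_1u|^{1/2}\,|\Im v^\top G_1v|^{1/2}.
\]
So the supposition extends to $m^{-\epsilon'}\eta_1$. After boundedly many rounds, we reach $\eta_1=m^{-1/2}$. As $\epsilon'$ is arbitrary, $G-M=\Oi(m^{-1/4})$.

We can now use \eqref{eq:HKR} with $\phi=m^{-1/4}$. By \eqref{eq:ImM}, $\zeta^2\le Cm^{-3/4}$ on the whole segment. One more application of Step 3 yields
\begin{equation}
m^{-1}\tr(G-M)=O_\prec(\kappa_0^{-1/2}m^{-3/4})=O_\prec(m^{-1/2-\epsilon/2}). \label{eq:avg}
\end{equation}

\emph{Step 5: conclusion.}
Let $\eta=m^{-1/2}$, fix an integer $r>1/\epsilon$, and put $f(t)=\prod_{j=1}^r\eta^2/((t-x)^2+j\eta^2)$. By partial fractions, $f$ is a linear combination of the functions $\eta\Im(x+i\sqrt j\eta-t)^{-1}$ with bounded coefficients. By \eqref{eq:avg} and the location of the support of $\nu$,
\[
\tr f(F+W)=\tr\int f\,d\nu+O_\prec(m^{-\epsilon/2})\le m^{1-2r\epsilon}+O_\prec(m^{-\epsilon/2}).
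\]
An eigenvalue within $\eta$ of $x$ would contribute at least $1/(r+1)!$, so w.o.p.\ there is none. A union bound over a grid of values of $x$, together with $\|W\|\le C$, proves (a).

For (b), take $z=x_0+\kappa_0+i\kappa_0$. By (a), \eqref{eq:ImM} and Step 4, $(v^\top u)^2\le17\kappa_0|\Im v^\top Gv|\le C\kappa_0^{3/2}$ w.o.p. For (c), both $G$ and $M$ have bounded derivatives near $x$, by (a) and Step 1. The estimate at $x+im^{-1/2}$ therefore extends to $x$.
\end{proof}

\section{Proof of the existence of barriers given the revealed entries}
\label{ap:exist}

Given $\cF$, the matrix $X_h^\sharp$ satisfies the conditions on $W$ in Appendix \ref{ap:barrier}. Its variance matrix is $s_0=m^{-1}(1-\Omega)^\sharp$, and we denote the corresponding map by $\cS_0$. Put
\[
\omega_1=\gamma_1+q\gamma_2,\qquad\omega_2=\gamma_2+q\gamma_1,\qquad\omega=\diag(\omega_1I_n,\omega_2I_p),\qquad Y_0=(\omega-X_o^\sharp)^{-1}.
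\]
Then $\omega_1\omega_2=w^2$. With $J=(\omega/w)^{1/2}$, every $n\times p$ matrix $Q$ satisfies
\begin{equation}
\omega-Q^\sharp=J(w-Q^\sharp)J. \label{eq:J}
\end{equation}
By (F1), $c\le Y_0\le C$ w.o.p. At $z=w$, the solution of \eqref{eq:mu} is $\mu=1/(\gamma_1\gamma_2)$. By (F2), the first $n$ diagonal entries of $Y_0$ are $1/\gamma_1+O_\prec(m^{-1/2})$ and the last $p$ are $1/\gamma_2+O_\prec(m^{-1/2})$. The corresponding row sums of $s_0$ are $\tau\gamma_2^2$ and $\tau\gamma_1^2$, up to the same error. Hence
\begin{equation}
\omega+\cS_0[Y_0]=\rho+O_\prec(m^{-1/2}),\qquad m^{-1}\tr Y_0=\rho+O_\prec(m^{-1/2}). \label{eq:Y0}
\end{equation}
So $Y_0$ is w.o.p.\ a barrier for $(X_o^\sharp,X_h^\sharp)$ at $\rho+\kappa_0$. We now correct it to allow a change of the variances.

\begin{lemma}
\label{lm:exist}
Put $t=m^{-1/4}$. W.o.p., simultaneously for all grid matrices $V$ with $\|V\|_\infty\le1$ and $\sum_{ij}V_{ij}=0$, the pair $F=((1+tV)\circ X_o)^\sharp$, $W=((1+tV)\circ X_h)^\sharp$ has a barrier at $\rho+\kappa_0$, given $\cF$.
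\end{lemma}

\begin{proof}
Let $I_{(1)}$ and $I_{(2)}$ project onto the first $n$ and the last $p$ coordinates, which we call the two sides. Put $N=(V\circ X_o)^\sharp$, which is bounded by \eqref{eq:grid}. We first prove that, for $l=1,2$,
\begin{align}
&(Y_0I_{(l)}Y_0)_{ii}\ \text{is constant on each side, up to}\ O_\prec(m^{-1/2}), \label{eq:B1}\\
&\sup_V|\tr(I_{(l)}Y_0NY_0)|=O_\prec(m^{3/4}). \label{eq:B2}
\end{align}

Let $Y(z)=(\omega-zI_{(l)}-X_o^\sharp)^{-1}$, with $z$ on a small fixed circle around $0$. By (F2) and the rescaling \eqref{eq:J}, the off-diagonal entries of $Y=Y(z)$ are $O_\prec(m^{-1/2})$. Up to the same error, its diagonal entries equal deterministic numbers $y_1,y_2$ of order one on the two sides. Since $Y'(0)=Y_0I_{(l)}Y_0$, Cauchy's formula gives \eqref{eq:B1}.

For \eqref{eq:B2}, define the $n\times p$ matrix $\Xi$ by $\Xi_{ij}=(X_o)_{ij}Y_{i,n+j}-qy_1y_2/m$. Its entries are $O_\prec(1/m)$, so $(\Xi\Xi^*)_{ii}=O_\prec(1/m)$. Fix $i\ne i'$, and let $\xi,\xi'$ be these two rows of $X_o$. A superscript on $Y$ will indicate that the listed indices are removed before inversion. Let $Q$ be the lower right $p\times p$ block of $Y^{(ii')}$. It is independent of $\xi$ and $\xi'$, and it is bounded w.o.p. The Schur complement formulas give
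\[
Y_{kk'}=Y^{(i')}_{kk'}+\frac{Y_{ki'}Y_{i'k'}}{Y_{i'i'}},\qquad Y^{(i')}_{i,n+j}=Y^{(i')}_{ii}(Q\xi)_j .
\]
Applying the first formula twice shows that $Q_{jj}=y_2+O_\prec(m^{-1/2})$. Both formulas together show that
\[
\Xi_{ij}=r_j(\xi)+O_\prec(m^{-3/2}),\qquad r_j(\xi):=y_1\xi_j(Q\xi)_j-qy_1y_2/m=O_\prec(1/m),
\]
and likewise for $i'$.

Condition on $Q$ and $\xi'$. Then $\sum_jr_j(\xi)\overline{r_j(\xi')}$ is a constant plus a quadratic form in $\xi$. Its mean is $qy_1m^{-1}\sum_j(Q_{jj}-y_2)\overline{r_j(\xi')}=O_\prec(m^{-3/2})$. By (F3), it deviates from its mean by $O_\prec(m^{-1}\max_j|r_j(\xi')|\,\|Q\|_{\mathrm F})=O_\prec(m^{-3/2})$. Therefore $(\Xi\Xi^*)_{ii'}=O_\prec(m^{-3/2})$. Bounding the norm of $\Xi\Xi^*$ by its absolute row sums gives $\|\Xi\|=O_\prec(m^{-1/4})$. As $V$ sums to zero, \eqref{eq:grid} yields $|\tr(YN)|=2|\langle V,\Xi\rangle|\le Cm\|\Xi\|$ for all $V$ at once. Cauchy's formula now gives \eqref{eq:B2}.

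We turn to the barrier. Identify diagonal matrices with vectors. Call a vector with bounded entries \emph{balanced} if its sum over each side is $O_\prec(m^{3/4})$, uniformly in $V$. By (F3), $s_0=(\tau/m)(\mathbf 1\mathbf 1^\top)^\sharp+O(m^{-1/2})$. So if $h$ is balanced, then $\|s_0h\|=O_\prec(m^{1/4})$, and $s_0h$ is balanced too.

Let $\cS_1$ be the map associated with $s_1=2V^\sharp\circ s_0$, and put
\[
f=\cS_1[Y_0]+\cS_0[Y_0NY_0],\qquad \cL=s_0(Y_0\circ Y_0).
\]
The first term of $f$ is balanced, because the diagonal of $Y_0$ is constant on each side up to $O_\prec(m^{-1/2})$ and $\langle V,1-\Omega\rangle=\langle V,q-\Omega\rangle=O(m^{3/2})$. The second term is balanced by \eqref{eq:B2}. By \eqref{eq:B1}, $(Y_0\circ Y_0)f$ is balanced as well, so $\|\cL f\|=O_\prec(m^{1/4})$. The entries of $\cL$ are $O(1/m)$. Hence $\cL f$ has bounded entries, and
\[
\|\cL^2f\|_\infty\le Cm^{-1/2}\|\cL f\|=O_\prec(m^{-1/4}).
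\]

Let $h=-f-\cL f$ and $Y_V=(\omega+th-F)^{-1}$. Then $Y_V=Y_0+tY_0(N-h)Y_0+O(t^2)$ is positive and bounded. The map associated with $W$ is $\cS=\cS_0+t\cS_1+O(t^2)$. Therefore
\[
Y_V^{-1}+F+\cS[Y_V]=\omega+\cS_0[Y_0]+t(h+f-\cL h)+O(t^2).
\]
Since $h+f-\cL h=\cL^2f$, \eqref{eq:Y0} shows that the right side is $\rho+O_\prec(m^{-1/2})$.
\end{proof}

\section{Proof of Lemma \ref{lm:norm}}
\label{ap:norm}

\begin{proof}
Condition on $\cF$, on the event where the conclusions of Appendix \ref{ap:exist} hold. The space $\mathcal V$ is then deterministic and has bounded dimension. Let the columns of $U$ be the normalized indicators of the row and column groups of the common refinement. Every $E\in\mathcal V$ satisfies $E^\sharp=U\Gamma U^\top$ with $\|\Gamma\|=\|E\|$. All quantities in the lemma are Lipschitz in $E$ for $\|\cdot\|$ and in $V$ for $\|\cdot\|_\infty$. By a union bound over $m^{-1}$-nets of polynomial size, it suffices to treat fixed $E$ and $V$, with room for an error $O(1/m)$. Put $x_0=\rho+\kappa_0$.

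(a) By (F1), the top eigenvalue of $X^\sharp$ exceeds $x_0-3\kappa_0$. The corresponding unit eigenvector is $\mathbf u=(u,v)/\sqrt2$. Lemma \ref{lm:barrier}(b) with the barrier $Y_0$ gives $\|U^\top\mathbf u\|^2\le Cm^{-3/4+2\epsilon}$. Since $u^\top Ev=\mathbf u^\top U\Gamma U^\top\mathbf u$, the claim follows.

(b) Let $F=(X_o+E)^\sharp$ and $Y=(\omega-F)^{-1}$. By \eqref{eq:J}, $0<Y\le C$. The matrix $Y-Y_0$ has bounded rank and norm, so $\cS_0[Y-Y_0]=O(1/m)$. By \eqref{eq:Y0}, $Y$ is a barrier for $(F,X_h^\sharp)$ at $x_0$. By (a), $\|X+E\|\ge\|X\|+u^\top Ev\ge x_0-3\kappa_0$. Lemma \ref{lm:barrier}(b) therefore applies to a top unit eigenvector $\mathbf u'$ of $(X+E)^\sharp$, and
\[
\|X+E\|=\mathbf u'^\top(X+E)^\sharp\mathbf u'\le\|X\|+\|E\|\,\|U^\top\mathbf u'\|^2\le\|X\|+Cm^{-3/4+2\epsilon}.
\]

(c) Let $\kappa>0$ be a small constant and $x=x_0+\kappa$. Let $M\le Y_0$ be given by Lemma \ref{lm:barrier}(c) with the barrier $Y_0$, so that $G=(x-X^\sharp)^{-1}=M+\Oi(m^{-1/4})$. By (F2) with $q=1$, $m^{-1}\tr G=\rho+O(\sqrt\kappa)$. With \eqref{eq:Y0}, this gives $m^{-1}\tr(Y_0-M)=O(\sqrt\kappa)$. Since $Y_0-M\ge0$,
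\[
M^{-1}-Y_0^{-1}=\kappa+\cS_0[Y_0-M]+o(1)=O(\sqrt\kappa).
\]
Hence $U^\top GU=U^\top Y_0U+O(\sqrt\kappa)$. We use the identity, valid for $Q>0$,
\begin{equation}
\min\{\xi^\top(Q-U\Gamma U^\top)\xi:\ U^\top\xi=y\}=y^\top\bigl[(U^\top Q^{-1}U)^{-1}-\Gamma\bigr]y . \label{eq:min}
\end{equation}
By \eqref{eq:J} and the hypothesis, some unit vector $\xi$ satisfies $\xi^\top(Y_0^{-1}-E^\sharp)\xi\le-c\delta$. For $y=U^\top\xi$ and $Q=Y_0^{-1}$, the right side of \eqref{eq:min} is thus at most $-c\delta$. If $\kappa$ is small enough, it remains negative for $Q=G^{-1}$. So $x-(X+E)^\sharp$ is not positive semidefinite, which means that $\|X+E\|>\rho+\kappa$.

(d) By Lemmas \ref{lm:exist} and \ref{lm:barrier}(a), $\|X+m^{-1/4}V\circ X\|\le\rho+2\kappa_0$. The claim follows from (F1).
\end{proof}

\end{appendices}

\end{document}
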